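\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\seeapp}[1]{\noindent\emph{\textbf{Proof:}} See Appendix~\ref{#1}.\hfill$\blacksquare$\par\smallskip}
\newtheorem{ass}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{On reciprocal contacts and equilibrium uniqueness in the decentralized management of a subcritical epidemic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the networked SIR game of Lindamulage De Silva, Lasaulce and Mor\u{a}rescu, in which each region chooses a constant level of social distancing. Its Nash equilibrium is known to be unique when the second derivatives of the costs are diagonally dominant. We ask how far this condition can be relaxed when all regional reproduction numbers are below one, the initial prevalence is small, and the horizon is sufficiently long. In this regime, we prove that it can be dropped if contacts are reciprocal and more than half of each region's exposure is domestic. The equilibrium is then unique for any number of regions, any graph and any nonzero cost weights. Two constructions limit further improvement. Without reciprocity, a game with strictly convex costs and arbitrarily weak interconnection can have two equilibria whose social costs differ by any prescribed factor. With reciprocity, the fraction $1/2$ cannot be replaced by any number below $3/7$.
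\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{uring} the Covid-19 pandemic, provinces, states and countries often set their own distancing rules while the virus traveled between them. To evaluate such an arrangement, one must first predict its outcome. Lindamulage De Silva, Lasaulce and Mor\u{a}rescu \cite{source} modeled it as a one-shot game over a networked Susceptible-Infected-Recovered (SIR) model. Region $k$ chooses an action $u_k$ to minimize a cost $J_k$ made of socio-economic and health losses. They showed that a pure Nash equilibrium (NE) exists in a Weak Interconnection Regime (\textbf{WIR}), where the cross transmission rates are bounded and each $J_k$ is quasi-convex in $u_k$. They obtained uniqueness \cite[Theorem~2]{source} by assuming that
\begin{equation}\label{eq-dd}
\frac{\partial^2J_k}{\partial u_k^2}(u)>\sum_{\ell\neq k}\left|\frac{\partial^2J_k}{\partial u_k\partial u_\ell}(u)\right|\qquad\text{for all }k\text{ and }u.
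\end{equation}
This criterion uses nothing specific to epidemics, and it is hard to check from the transmission rates. One may hope that it is superfluous once the costs are convex and the interconnection is weak. We show that this is false in general, but that \eqref{eq-dd} can be removed on a large class of networks with reciprocal contacts.

To our knowledge, \eqref{eq-dd} is the only uniqueness criterion in the literature on this game. The sequel \cite{sequel} proves uniqueness for a different game, in which the health losses are reproduction numbers and the control costs are logarithmic. In other recent epidemic games \cite{zhang,olson}, the players are individuals. Our route to uniqueness goes through P-matrices. It is classical \cite{gale,more} and has been developed for network games in which a player reacts to a weighted sum of its neighbors' actions \cite{naghizadeh,parise}. Here the players interact through the solution of a nonlinear system, and the difficulty is to establish the P-matrix property. We derive it from Chen's theorem on entrywise squares of inverse M-matrices \cite{chen}, which was conjectured by Neumann and extended in \cite{dms}.

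All three contributions below concern subcritical epidemics and sufficiently long horizons.

\noindent$\bullet$ If contacts are reciprocal, more than half of each region's exposure is domestic, and the initial prevalence is below an explicit bound, then the NE is unique for all nonzero cost weights (Theorem~\ref{thm-unique}). The hypotheses do not become stronger with the number $K$ of regions. They cover games that violate \eqref{eq-dd} by a factor arbitrarily close to $K-1$.

\noindent$\bullet$ Weak interconnection cannot replace reciprocity. We construct games that satisfy all the other hypotheses, have arbitrarily small cross rates, and have two equilibria with an arbitrarily large ratio of social costs (Theorem~\ref{thm-multiple}). These networks are very large and close to the epidemic threshold.

\noindent$\bullet$ On reciprocal networks, the domestic share $1/2$ cannot be lowered below $3/7$ (Theorem~\ref{thm-share}).

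Sec.~II recalls the model. Sec.~III gives the existence and uniqueness results, and Sec.~IV the examples that limit them. The proofs are in the appendices.

\section{Problem statement}

The regions are indexed by $\mathcal K:=\{1,\ldots,K\}$. Inequalities between vectors or matrices are entrywise, $\circ$ is the entrywise product, $\one$ is the all-ones vector, and $e_k$ is the $k$th unit vector.

\subsection{Epidemic Model}

Region $k$ applies a constant action $u_k\in\mathcal U_k:=[U_k^{\min},U_k^{\max}]$, where $0\le U_k^{\min}<U_k^{\max}<1$. Let $\mathcal U:=\prod_k\mathcal U_k$, $u_{\min}:=(U_k^{\min})_k$ and $v_k:=1-u_k$. The fractions of susceptibles and infected obey
\begin{equation}\label{eq-sir}
\dot s_k=-v_ks_k\sum_{\ell}\beta_{k\ell}i_\ell,\qquad \dot i_k=-\dot s_k-\gamma_ki_k,
\end{equation}
with $\beta_{k\ell}\ge0$, $\gamma_k>0$ and initial values $s_k^0>0$, $i_k^0\ge0$, $s_k^0+i_k^0\le1$. Let $\rho_{k\ell}:=\beta_{k\ell}/\gamma_\ell$. The incidence over a horizon $T\in(0,\infty]$ is $z_k(T,u):=s_k^0-s_k(T,u)$. At $T=\infty$, integrating \eqref{eq-sir} gives the final size equations (see \cite{magal})
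\begin{equation}\label{eq-final}
z_k=s_k^0(1-e^{-x_k}),\qquad x_k=v_k\sum_\ell\rho_{k\ell}(i_\ell^0+z_\ell),
\end{equation}
where $x_k(u):=\ln(s_k^0/s_k(\infty,u))$. We assume throughout that the epidemic reaches every region, that is, $x_k>0$ for all $k$.

The \emph{reproduction number} and the \emph{domestic share} of Region $k$ are
\[
R_k:=(1-U_k^{\min})s_k^0\sum_\ell\rho_{k\ell},\qquad \lambda_k:=\rho_{kk}\Big/\sum_\ell\rho_{k\ell}.
\]
We call the epidemic \emph{subcritical} if $R:=\max_kR_k<1$. Condition (iii) of \cite[Assumption~1]{source} amounts to $R\le1$.

The contacts are \emph{reciprocal} if there are $N_k>0$ such that
\[
N_k\beta_{k\ell}=N_\ell\beta_{\ell k}\qquad\text{for all }k,\ell.
\]
When the $N_k$ are population sizes, this expresses that an encounter between two regions is an encounter for both. The property is preserved if regions differ by multiplicative factors of susceptibility or infectivity.

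\subsection{Game Model}

In the game $\mathcal G$ of \cite{source}, Region $k$ chooses $u_k\in\mathcal U_k$ to minimize
\[
J_k(u):=a_ku_k+b_ku_k^2+c_kz_k(T,u).
\]
The \emph{weights} $(a_k,b_k,c_k)$ are nonnegative, and we exclude the triple $(0,0,0)$. An NE always means a pure NE, and convexity of $J_k$ always refers to the variable $u_k$. We write
\[
\mu_k(T,u):=-\frac{\partial z_k}{\partial u_k}(T,u),\qquad \mathcal D_{k\ell}(T,u):=\frac{\partial^2z_k}{\partial u_k\partial u_\ell}(T,u).
\]
A statement holds \emph{for long horizons} if it holds for all $T\in[T_0,\infty]$, with $T_0$ finite. The threshold $T_0$ may depend on the epidemic parameters and on $\mathcal U$, but not on the weights.

\subsection{Efficiency measures}

The Price of Anarchy ($\mathrm{PoA}$) and the Price of Connectedness ($\mathrm{PoC}$) of \cite{source} have the same numerator: the largest social cost $\sum_kJ_k$ over all equilibria. It is divided by the optimal social cost for the $\mathrm{PoA}$, and by the optimal social cost without cross transmission for the $\mathrm{PoC}$. If the NE is unique, it suffices to find one equilibrium to evaluate the numerator. Otherwise, doing so may underestimate both measures by the ratio between the largest and the smallest equilibrium social costs.

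\section{Nash equilibrium analysis}

\subsection{Existence}

Our working assumption involves only the least restrictive profile.

\begin{ass}\label{ass}
Let $\bar x_k:=x_k(u_{\min})$. For every $k\in\mathcal K$:\\
Condition (i): $R_k<(1-\bar x_k)e^{\bar x_k}$.\\
Condition (ii): $(2\lambda_k-1)R_k>\bar x_ke^{\bar x_k}$.
\end{ass}

These conditions imply $R<1$ and $\lambda_k>1/2$, and the converse holds when the initial prevalence is small. Indeed, let $R<1$ and $\chi:=\max_ki_k^0/((1-R)\min_ks_k^0)$. By \eqref{eq-final}, $z_k\le s_k^0x_k\le R_k\|i^0+z\|_\infty$. Hence $\|i^0+z\|_\infty\le\|i^0\|_\infty/(1-R)$ and $\bar x_k\le R_k\chi$. Assumption~\ref{ass} therefore holds if
\begin{equation}\label{eq-explicit}
R(1+\chi)<1\qquad\text{and}\qquad 2\min_k\lambda_k-1>\chi e^{\chi}.
\end{equation}
For instance, it holds on every network with $R_k\le0.9$, $\lambda_k\ge0.53$, $s_k^0\ge0.9$ and $i_k^0\le0.005$ for all $k$.

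For a subcritical epidemic and $u\in\mathcal U$, define
\[
P_{k\ell}:=v_ks_k(\infty,u)\rho_{k\ell},\qquad G:=(I-P)^{-1},\qquad y_k:=s_k(\infty,u)x_k,\qquad X:=\diag(x),
\]
and
\begin{equation}\label{eq-M}
H_{k\ell}:=\frac{G_{k\ell}y_\ell}{y_k},\qquad Q_{k\ell}:=\frac{G_{k\ell}G_{\ell k}}{G_{kk}},\qquad M:=H+Q-2I-QXH.
\end{equation}
The entry $H_{k\ell}$ accounts for chains of infection that pass through $\ell$ on their way to $k$. The entry $Q_{k\ell}$ accounts for chains that start in $k$, pass through $\ell$ and come back.

\begin{lem}\label{lem-basic}
Suppose that $R<1$.\\
(a) For all $u\in\mathcal U$, one has $Py\le y$ and
\[
\frac{\partial z_k}{\partial u_\ell}(\infty,u)=-\frac{G_{k\ell}y_\ell}{v_\ell},\qquad \mu_k(\infty,u)>0,\qquad \mathcal D_{k\ell}(\infty,u)=\frac{\mu_k(\infty,u)M_{k\ell}}{v_\ell}.
\]
(b) As $T\to\infty$, $z(T,\cdot)$ converges exponentially fast to $z(\infty,\cdot)$ in $C^2(\mathcal U)$.\\
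(c) Under Assumption~\ref{ass}, for all $u\in\mathcal U$ and $k\in\mathcal K$,
\begin{equation}\label{eq-margin}
(P\one+x)_k<\min\{1,2P_{kk}\}.
\end{equation}
\end{lem}
\seeapp{app-basic}

Existence does not require reciprocity.

\begin{prop}\label{prop-exist}
Under Assumption~\ref{ass} and for long horizons, $\mathcal D_{kk}(T,u)>0$ for all $k\in\mathcal K$ and $u\in\mathcal U$. Hence, for all weights, the costs are convex and $\mathcal G$ has an NE.
\end{prop}
\seeapp{app-exist}

\subsection{Uniqueness}

Recall that a P-matrix is a square matrix whose principal minors are all positive.

\begin{thm}\label{thm-unique}
Suppose that Assumption~\ref{ass} holds and the contacts are reciprocal. Then, for long horizons, $\mathcal D(T,u)$ is a P-matrix for every $u\in\mathcal U$, and $\mathcal G$ has exactly one NE for every choice of weights.
\end{thm}
\seeapp{app-unique}

To compare this with \eqref{eq-dd}, we use a family of networks that also serves in Sec.~IV. Take a matrix $P^0\ge0$ with $P^0\one<\one$, and let $G^0:=(I-P^0)^{-1}$. Take $h\ge0$ such that $y^0:=(G^0-I)h>0$. Set
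\begin{equation}\label{eq-family}
\gamma_k=1,\qquad s_k^0=\tfrac12,\qquad \beta=2P^0,\qquad i^0=\sigma h,\qquad u_{\min}=0.
\end{equation}
At $u=0$ and as $\sigma\to0$, we have $x=O(\sigma)$. Then \eqref{eq-final} gives $z=P^0(\sigma h+z)+O(\sigma^2)$ and $y=z+O(\sigma^2)$. Thus $G\to G^0$, $y/\sigma\to y^0$, and $M$ converges to the matrix
\begin{equation}\label{eq-M0}
M^0_{k\ell}=\frac{G^0_{k\ell}y^0_\ell}{y^0_k}+\frac{G^0_{k\ell}G^0_{\ell k}}{G^0_{kk}}-2\delta_{k\ell}.
\end{equation}

\textit{Remark 1.} Let $h=\one$ and $P^0=I-\varepsilon((K+\delta)I-\one\one^\top)$, with $0<\varepsilon\le1/(4K)$ and $0<\delta<1$. Theorem~\ref{thm-unique} applies for small $\sigma$. Here $G^0=(I+\one\one^\top/\delta)/(\varepsilon(K+\delta))$, so $M^0_{k\ell}/M^0_{kk}\to1$ as $\delta\to0$. For $b_k=0$ and $c_k>0$, the right-hand side of \eqref{eq-dd} can therefore be arbitrarily close to $K-1$ times its left-hand side.

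\section{Worst-case analysis}

We now examine the hypotheses of Theorem~\ref{thm-unique} in turn, starting with reciprocity.

\begin{thm}\label{thm-multiple}
There is an integer $K$ such that, for all $\delta>0$ and $\Lambda>1$, there are epidemic parameters on $K$ regions and a common action set $[0,\bar U]$, $\bar U>1/2$, with the following properties.\\
(a) For all $k$, $\gamma_k=1$ and $\sum_{\ell\ne k}\beta_{k\ell}\le\delta\beta_{kk}$.\\
(b) Assumption~\ref{ass} holds, and $P_{kk}\ge1/2$ at $u_{\min}$ for all $k$.\\
(c) For every sufficiently long horizon, there are weights with $b_k=0$ for which all costs are strictly convex and $\mathcal G$ has two equilibria $u^+,u^-$ with
\[
\sum_kJ_k(u^+)>\Lambda\sum_kJ_k(u^-).
\]
\end{thm}
\seeapp{app-multiple}

These games are in the \textbf{WIR}. They also satisfy Assumption~1 of \cite{source}, since $R<1$ and $\beta$ is strictly diagonally dominant. By (b), they satisfy the additional inequality of \cite[Theorem~1]{source}. So \eqref{eq-dd} cannot be replaced by those hypotheses, however small the cross rates are required to be. Without it, evaluating the $\mathrm{PoA}$ or the $\mathrm{PoC}$ at one equilibrium can be wrong by any factor.

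Apart from two auxiliary regions, each region of the construction imposes restrictions in exactly one of the two equilibria. The auxiliary regions, one of which has a large health weight, serve only to amplify the cost ratio. The number $K$ is very large and has not been optimized, and $R\to1$ as $\delta\to0$.

The next result concerns the domestic share.

\begin{thm}\label{thm-share}
For every $\lambda\in(0,3/7)$, there is a reciprocal ring network of the form \eqref{eq-family}, with $R<1$ and $\lambda_k=\lambda$ for all $k$, that has the following property. For every sufficiently small $\sigma>0$ there is a common action set $[0,\bar U]$ such that, for every sufficiently long horizon, some weights give strictly convex costs and at least two equilibria.
\end{thm}
\seeapp{app-share}

Thus, for reciprocal subcritical networks with small initial prevalence and long horizons, the critical domestic share above which uniqueness is guaranteed lies in $[3/7,1/2]$.

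The two remaining restrictions are needed for a simpler reason. Suppose that $z_1$ is strictly concave and decreasing on $\mathcal U_1$ when the other regions play $U_k^{\min}$, as they do if $c_k=0$. Then, for $b_1=0$, $c_1=1$ and a suitable $a_1$, both endpoints of $\mathcal U_1$ are best responses, and there are two equilibria.

\textit{Remark 2.} Assumption~\ref{ass} cannot be reduced to $R<1$ and $\lambda_k>1/2$. Consider an isolated region with $s^0=0.72$, $\rho=1.25$ and $i^0=0.8\ln1.8-0.32$. At $u=0$, we have $R=0.9$, $x=\ln1.8$ and $P=1/2$, so $M=2-4\ln1.8<0$. Hence $z$ is strictly concave near $0$ for long horizons. The resulting cost is not quasi-convex, although the hypotheses of \cite[Theorem~1]{source} hold. For this reason, we do not use that theorem.

\textit{Remark 3.} Some restriction on the horizon is necessary. Let $F:=\sum_\ell\beta_{1\ell}i_\ell^0$. Expanding \eqref{eq-sir} at $t=0$ gives, uniformly on $\mathcal U$,
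\[
\mu_1(T,u)=Ts_1^0F+O(T^2),\qquad \mathcal D_{11}(T,u)=T^2s_1^0F(\beta_{11}s_1^0-F)+O(T^3).
\]
Take $K=2$, $\rho_{11}=\rho_{22}=0.5$, $\rho_{12}=\rho_{21}=0.1$, $s_k^0=0.9$, $i_k^0=0.005$, $u_{\min}=0$ and $\gamma_2=1000\gamma_1$. The contacts are reciprocal and \eqref{eq-explicit} holds. However, $F>\beta_{11}s_1^0$, so $z_1$ is strictly concave for small $T$.

\section{Conclusion}

For subcritical epidemics with small initial prevalence and long horizons, reciprocal contacts and a domestic share above $1/2$ make the outcome of decentralized management predictable, whatever the regions' priorities. Weak interconnection and convex costs do not. Several questions remain open. We have not determined the critical share within $[3/7,1/2]$. We give no explicit value of $T_0$, and we do not know whether Theorem~\ref{thm-unique} holds for all horizons when the recovery rates are equal. The numerical scenario of \cite{source} has $R\ge1$ and is not covered. Finally, \cite[Theorem~2]{source} also gives convergence of the sequential best-response dynamics, which we do not claim under the present hypotheses.

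\appendices

\section{Proof of Lemma \ref{lem-basic}}\label{app-basic}

(a) Write $s_k$ for $s_k(\infty,u)$. Since $te^{-t}\le1-e^{-t}$, we have $y\le z$. By \eqref{eq-final}, $(Py)_k\le v_ks_k\sum_\ell\rho_{k\ell}(i_\ell^0+z_\ell)=y_k$.

Equations \eqref{eq-final} express $z$ as the fixed point of a monotone map of $\mathbb R_{\ge0}^K$. This map is $R$-Lipschitz in $\|\cdot\|_\infty$ and nondecreasing in $v$, and its Jacobian at the fixed point is $P$. Hence $z$ and $x$ are smooth and nondecreasing in $v$. With $\partial_\ell:=\partial/\partial\ln v_\ell$, implicit differentiation gives
\[
\partial_\ell z_k=G_{k\ell}y_\ell,\qquad \partial_\ell x_k=x_kH_{k\ell},\qquad \partial_\ell\ln y_k=(1-x_k)H_{k\ell}.
\]
In particular, $\mu_k=G_{kk}y_k/v_k>0$. Row $j$ of $P$ is proportional to $v_je^{-x_j}$. Using $\partial_\ell G=G(\partial_\ell P)G$ and $PG=G-I$, we get
\[
\partial_\ell\ln G_{kk}=\sum_j\frac{G_{kj}(G_{jk}-\delta_{jk})}{G_{kk}}(\delta_{j\ell}-x_jH_{j\ell})=\big[(Q-I)(I-XH)\big]_{k\ell}.
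\]
Therefore $\partial_\ell\ln\mu_k=[(Q-I)(I-XH)+(I-X)H-I]_{k\ell}=M_{k\ell}$. Since $\mathcal D_{k\ell}=\partial\mu_k/\partial v_\ell$, this proves (a).

(b) Let $\eta_k(t):=\gamma_k\int_0^ti_k\in[0,1]$. Then $z_k(t,u)=s_k^0(1-e^{-v_k(\rho\eta)_k})$ and $\dot\eta=\Phi(\eta,u)$, where
\[
\Phi_k(\eta,u):=\gamma_k\big(i_k^0+s_k^0(1-e^{-v_k(\rho\eta)_k})-\eta_k\big).
\]
For $\eta\ge0$, the matrix $\partial_\eta\Phi$ has nonnegative off-diagonal entries and row sums at most $-\vartheta$, where $\vartheta:=\min_k\gamma_k(1-R_k)>0$. A linear system with such coefficient matrices contracts $\|\cdot\|_\infty$ at rate $\vartheta$. By the mean value formula, $\eta(t)-\eta(\infty)=O(e^{-\vartheta t})$.

A derivative $w$ of $\eta$ of order $j\in\{1,2\}$ with respect to $u$ solves $\dot w=(\partial_\eta\Phi)w+\Psi$. Here $\Psi$ is a smooth function of $u$, $\eta$ and the derivatives of lower order. The corresponding derivative $w_\infty$ of $\eta(\infty)=i^0+z(\infty,u)$ solves the stationary version of this equation. Subtracting the two equations, and using variation of constants and induction on $j$, gives $w(t)-w_\infty=O((1+t)^je^{-\vartheta t})$. All bounds are uniform on $\mathcal U$, which proves (b).

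(c) Let $r_k:=v_ks_k^0\sum_\ell\rho_{k\ell}$, so that $(P\one)_k=r_ke^{-x_k}$ and $P_{kk}=\lambda_kr_ke^{-x_k}$. Then \eqref{eq-margin} is equivalent to
\[
r_k<(1-x_k)e^{x_k}\qquad\text{and}\qquad (x_k/r_k)e^{x_k}<2\lambda_k-1.
\]
Both inequalities hold at $u_{\min}$. By \eqref{eq-final} and the monotonicity of $z$, the quantities $r_k$, $x_k$ and $x_k/r_k$ are largest at $u_{\min}$. As $(1-t)e^t$ decreases for $t\ge0$, both inequalities hold on $\mathcal U$.

\section{Proof of Proposition \ref{prop-exist}}\label{app-exist}

By an \emph{M-matrix} we mean an invertible matrix $A$ with nonpositive off-diagonal entries and $A^{-1}\ge0$. Such a matrix has a positive determinant, and its principal submatrices and Schur complements are M-matrices \cite[Chapter~6]{berman}. A vector $p$ is \emph{excessive} for $A$ if $Ap\ge0$. With $G=A^{-1}$, such a vector satisfies the standard maximum principle
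\begin{equation}\label{eq-max}
G_{jk}p_k\le G_{kk}p_j.
\end{equation}
Indeed, $w:=p-(p_k/G_{kk})Ge_k$ satisfies $w_k=0$ and $(Aw)_j\ge0$ for $j\ne k$, so $w\ge0$.

Fix $u\in\mathcal U$. The matrix $I-P$ is an M-matrix for which $\one$ and $y$ are excessive. We first show that \eqref{eq-margin} passes to any nonempty $S\subseteq\mathcal K$. Let $\bar S:=\mathcal K\setminus S$ and
\[
E:=\big[\,I\ \ \ P_{S\bar S}(I-P_{\bar S\bar S})^{-1}\big]\ge0,\qquad L:=I-P_{SS}-P_{S\bar S}(I-P_{\bar S\bar S})^{-1}P_{\bar SS}.
\]
Then $L$ is an M-matrix with $L_{kk}\le1-P_{kk}$, and $E(I-P)=[\,L\ \ 0\,]$. It follows that
\[
G_{SS}=L^{-1},\qquad LG_{S\mathcal K}=E,\qquad Lp_S=E(I-P)p\quad\text{for all }p.
\]
In particular, $\one$ and $y_S$ are excessive for $L$. Since $\one-P\one-x\ge0$, we also have
\[
L\one-Ex=E(\one-P\one-x)\ge(\one-P\one-x)_S.
\]
Let $o_k:=\sum_{\ell\in S\setminus\{k\}}|L_{k\ell}|$. By \eqref{eq-margin}, $1-L_{kk}+o_k+(Ex)_k<\min\{1,2(1-L_{kk})\}$, that is,
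\begin{equation}\label{eq-trace}
o_k+(Ex)_k<\min\{L_{kk},1-L_{kk}\}\qquad(k\in S).
\end{equation}

Now take $S=\{k\}$, so that $L=1/G_{kk}$. By \eqref{eq-max} with $p=\one$ and $p=y$, we have $Q_{kj}\le G_{kj}$ and $H_{jk}\le G_{kk}$. Since $\min\{L,1-L\}\le2L(1-L)$,
\[
(QXH)_{kk}\le G_{kk}(Gx)_k=G_{kk}^2(Ex)_k<2(G_{kk}-1).
\]
As $H_{kk}=Q_{kk}=G_{kk}$, this means $M_{kk}>0$. By Lemma~\ref{lem-basic} and compactness, $\mathcal D_{kk}(T,\cdot)>0$ on $\mathcal U$ for long horizons. The costs are then continuous and convex, and the action sets are compact intervals. The Debreu--Fan--Glicksberg theorem gives an NE, as in \cite[Proposition~1]{source}.

\section{Proof of Theorem \ref{thm-unique}}\label{app-unique}

We use two published results.

\noindent$\bullet$ \emph{Chen's theorem} \cite{chen,dms}. If $A$ is an M-matrix and $G=A^{-1}$, then $G\circ G$ is invertible and its inverse is an M-matrix.

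\noindent$\bullet$ \emph{The Gale--Nikaido theorem} \cite{gale}, in the form given in \cite{more}. If $F$ is differentiable on a rectangle and its Jacobian is everywhere a P-matrix, then for $u\ne u'$ there is $k$ with $(u_k-u_k')(F_k(u)-F_k(u'))>0$.

The following lemma is a quantitative consequence of Chen's theorem. The case $p=q$ of its first inequality is the known stability of potential matrices under entrywise squaring (see \cite{dms}).

\begin{lem}\label{lem-square}
Let $A$ be an M-matrix, $G=A^{-1}$ and $B=(G\circ G)^{-1}$. If $p$ and $q$ are excessive for $A$, then for all $k$,
\[
B(p\circ q)\ge0,\qquad G_{kk}B_{kk}\le A_{kk},\qquad G_{kk}\sum_{\ell\ne k}|B_{k\ell}|p_\ell q_\ell\le p_k\sum_{\ell\ne k}|A_{k\ell}|q_\ell.
\]
\end{lem}

\noindent\emph{\textbf{Proof:}} The matrix $\left(\begin{smallmatrix}A&-Ap\\0&1\end{smallmatrix}\right)$ is an M-matrix with inverse $\left(\begin{smallmatrix}G&p\\0&1\end{smallmatrix}\right)$. The inverse of the entrywise square of the latter has upper right block $-B(p\circ p)$. Hence $B(p\circ p)\ge0$ by Chen's theorem.

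For $i\ne j$, let $w:=B(Ge_i\circ Ge_j)$. Taking $p=Ge_i+tGe_j$ gives $e_i+2tw+t^2e_j\ge0$ for all $t>0$. Divide by $t$. Letting $t\to0$ gives $w_k\ge0$ for $k\ne i$, and letting $t\to\infty$ gives $w_k\ge0$ for $k\ne j$. Excessive vectors are nonnegative combinations of the columns of $G$, so the first inequality follows by bilinearity.

Next, let $\tilde q:=q-((Aq)_k/A_{kk})e_k$. This vector is excessive, because $(A\tilde q)_k=0$ and $(A\tilde q)_j\ge(Aq)_j$ for $j\ne k$. Thus $[B(p\circ\tilde q)]_k\ge0$. For $p=q=Ge_k$, this reads $1-B_{kk}G_{kk}/A_{kk}\ge0$, which is the second inequality. For general $p$ and $q$, it reads
\[
\sum_{\ell\ne k}|B_{k\ell}|p_\ell q_\ell\le B_{kk}p_k\tilde q_k=\frac{B_{kk}}{A_{kk}}\,p_k\sum_{\ell\ne k}|A_{k\ell}|q_\ell.
\]
Together with the second inequality, this gives the third.\hfill$\blacksquare$

\smallskip
\emph{Step 1: use of reciprocity.} Fix $u\in\mathcal U$ and let $\pi_k:=N_k/(\gamma_kv_ks_k(\infty,u))$. Then $\pi_kP_{k\ell}=N_k\beta_{k\ell}/(\gamma_k\gamma_\ell)$ is symmetric in $(k,\ell)$, and hence so is $\pi_kG_{k\ell}$. With $D:=\diag(\pi\circ y)$, \eqref{eq-M} gives
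\[
\widetilde M:=D^{-1}M^\top D=G+W-2I-GXW,\qquad W_{k\ell}:=\frac{G_{k\ell}^2\,y_\ell}{y_kG_{\ell\ell}}.
\]
The matrices $M$ and $\widetilde M$ have the same principal minors. Reciprocity is not used again.

\emph{Step 2: the inverse of $W_{SS}$.} Fix a nonempty $S\subseteq\mathcal K$, and let $E$, $L$ and $o_k$ be as in Appendix~\ref{app-exist}. With $B:=(G_{SS}\circ G_{SS})^{-1}$, the matrix $L':=(W_{SS})^{-1}$ has entries $L'_{k\ell}=G_{kk}B_{k\ell}y_\ell/y_k$, so it is an M-matrix. Lemma~\ref{lem-square} with $A=L$, $p=y_S$ and $q=\one$ gives
\[
L'\one\ge0,\qquad L'_{kk}\le L_{kk},\qquad o'_k:=\sum_{\ell\in S\setminus\{k\}}|L'_{k\ell}|\le o_k.
\]
The first inequality gives $o'_k\le L'_{kk}$. The other two, with \eqref{eq-trace}, give $o'_k\le1-L'_{kk}$. Since $|1-2t|=1-2\min\{t,1-t\}$, we conclude that
\begin{equation}\label{eq-contraction}
\|I-2L'\|_\infty\le1.
\end{equation}
The case $S=\mathcal K$ shows that $Z:=W^{-1}$ is an M-matrix with $Z\one\ge0$. For general $S$, the matrix $E':=W_{\mathcal KS}L'$ consists of the identity in the rows $S$ and of $-(Z_{\bar S\bar S})^{-1}Z_{\bar SS}$ in the rows $\bar S$. Hence $E'\ge0$ and $E'\one\le\one$.

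\emph{Step 3: the principal minors.} We have
\[
2L\widetilde M_{SS}L'=2L'+2L-4LL'-2EXE'=I-\Omega,
\]
where $\Omega:=(I-2L)(I-2L')+2EXE'$. By Step~2 and \eqref{eq-trace}, for $k\in S$,
\[
\sum_{\ell\in S}|\Omega_{k\ell}|\le|1-2L_{kk}|+2o_k+2(Ex)_k<1.
\]
Thus $\det(I-\Omega)>0$. As $\det L>0$ and $\det L'>0$, we get $\det\widetilde M_{SS}>0$. So $M$ is a P-matrix, and so is $\mathcal D(\infty,u)$ by Lemma~\ref{lem-basic}(a). The principal minors of $\mathcal D(\infty,\cdot)$ have a positive minimum on $\mathcal U$. By Lemma~\ref{lem-basic}(b), $\mathcal D(T,u)$ is a P-matrix on all of $\mathcal U$ for long horizons.

\emph{Step 4: uniqueness.} An NE exists by Proposition~\ref{prop-exist}. Suppose that $u\ne u'$ are two equilibria. The Jacobian of $F:=-\mu(T,\cdot)$ is $\mathcal D(T,\cdot)$, so there is $k$ with $(u_k-u_k')(F_k(u)-F_k(u'))>0$. Adding the first-order conditions of Region $k$ at $u$ and $u'$ gives
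\[
2b_k(u_k-u_k')^2+c_k(u_k-u_k')(F_k(u)-F_k(u'))\le0.
\]
Hence $c_k=0$. But then $J_k$ is strictly increasing in $u_k$, and $u_k=u_k'=U_k^{\min}$, a contradiction.

\section{Proof of Theorem \ref{thm-multiple}}\label{app-multiple}

Say that a matrix $M$ \emph{reverses} a vector $\xi$ if $\xi_k(M\xi)_k<0$ for all $k$. This property is open in $M$.

\begin{lem}\label{lem-two}
Suppose that $u_{\min}=0$, $R<1$, and $M$ reverses $\xi$ at $u=0$. Let $u^\pm_k:=t\max\{\pm\xi_k,0\}$, with $t>0$ small enough. Then the following holds for long horizons. If each $z_k(T,\cdot)$ is convex in $u_k$ on $\mathcal U$, then $u^+$ and $u^-$ are equilibria for the weights
\[
a_k=\max\{\mu_k(T,u^+),\mu_k(T,u^-)\},\qquad b_k=0,\qquad c_k=1.
\]
\end{lem}

\noindent\emph{\textbf{Proof:}} We have $u^+-u^-=t\xi$. By Lemma~\ref{lem-basic}(a),
\[
\mu_k(\infty,u^+)-\mu_k(\infty,u^-)=-t\mu_k(\infty,0)(M\xi)_k+o(t),
\]
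which has the sign of $\xi_k$ for small $t$. By Lemma~\ref{lem-basic}(b), this sign and the positivity of $\mu_k$ persist for long horizons. So $\mu_k$ is larger at the profile where $u_k>0$. There, $\partial J_k/\partial u_k=a_k-\mu_k=0$. At the other profile, $u_k=0$ and $\partial J_k/\partial u_k>0$. By convexity, both actions are best responses.\hfill$\blacksquare$

\smallskip
Consider a finite continuous-time Markov chain that is almost surely absorbed at an extra state $0$. Let $-A$ be its generator restricted to the other states. Then $A$ is an M-matrix with $A\one\ge0$. The entry $\mathsf G_{\nu\nu'}$ of its Green matrix $\mathsf G:=A^{-1}$ is the expected time spent at $\nu'$ starting from $\nu$. Steps~1 to~3 construct a chain for which the matrix
\[
\mathsf M_{\nu\nu'}:=\mathsf G_{\nu\nu'}+\mathsf G_{\nu\nu'}\mathsf G_{\nu'\nu}/\mathsf G_{\nu\nu}
\]
reverses a vector. Steps~4 and~5 turn this chain into a game.

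\emph{Step 1: four hubs.} On the states $1,2,3,4$, called hubs, put the jumps
\[
1\to0,\quad1\to2,\quad2\to3,\quad3\to4,\quad4\to1,\quad4\to2,
\]
each at rate $1$. Add a slow jump $\ell\to\tau(\ell)$ at rate $r$ from each hub, where $(\tau(1),\ldots,\tau(4))=(3,0,1,1)$. Let $g$ be the Green matrix of this chain, set $g_{0k}:=0$, and define $C_{k\ell}:=g_{k\ell}(g_{\ell k}-g_{\tau(\ell)k})$. For $r=0$,
\[
g=\begin{pmatrix}2&-1&0&0\\0&1&-1&0\\0&0&1&-1\\-1&-1&0&2\end{pmatrix}^{-1}=\begin{pmatrix}1&2&2&1\\1&4&4&2\\1&3&4&2\\1&3&3&2\end{pmatrix},\qquad
C=\begin{pmatrix}0&2&0&0\\-1&16&4&2\\-2&12&8&2\\-1&6&3&2\end{pmatrix}.
\]
For $f:=(55,-1,12,12)^\top$, we get $Cf=(-2,1,-2,-1)^\top$. Thus $C$ reverses $f$. Fix $r>0$ small enough that this remains true.

\emph{Step 2: corridors.} Replace the slow jump out of each hub $\ell$ by $n$ layers $(\ell,1),\ldots,(\ell,n)$, each made of $m$ new states. Hub $\ell$ jumps to layer $(\ell,n)$ at rate $r2^n$. Each state of layer $(\ell,j)$ jumps to hub $\ell$ at rate $1/2$ and to layer $(\ell,j-1)$ at rate $1/2$. A jump to a layer selects one of its states uniformly, and layer $(\ell,0)$ means the state $\tau(\ell)$. Let $A$, $\mathsf G$ and $\mathsf M$ refer to this chain.

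From layer $(\ell,j)$, the chain leaves the corridor at $\tau(\ell)$ with probability $2^{-j}$, and at $\ell$ otherwise. So the chain observed only while it is at the hubs is the chain of Step~1. Each visit to a layer lasts one time unit on average. Hence, for hubs $k,\ell$ and any state $\nu$ of layer $(\ell,j)$,
\begin{equation}\label{eq-green}
\mathsf G_{k\ell}=g_{k\ell},\qquad \mathsf G_{k\nu}=\frac{r2^j}{m}g_{k\ell},\qquad \mathsf G_{\nu k}=g_{\ell k}-2^{-j}(g_{\ell k}-g_{\tau(\ell)k}).
\end{equation}

Set $f_0:=0$. Let the vector $\phi$ equal $f_\ell$ at hub $\ell$, and
\[
\phi_{\ell,j}:=\tfrac12f_\ell+3^{-j}\big(f_{\tau(\ell)}-\tfrac12f_\ell\big)
\]
on layer $(\ell,j)$. Then $\phi_{\ell,0}=f_{\tau(\ell)}$ and $3\phi_{\ell,j}=f_\ell+\phi_{\ell,j-1}$. Since $f_\ell f_{\tau(\ell)}\ge0$, we have $\phi_{\ell,j}\ne0$ for $j\ge1$. The vector $\xi:=A\phi$ takes the values
\begin{equation}\label{eq-xi}
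\xi_{\ell,j}=-\tfrac12\phi_{\ell,j}\quad\text{on layer }(\ell,j),\qquad \xi_\ell=r2^{n-1}f_\ell+O(1)\quad\text{at hub }\ell,
\end{equation}
where $O(1)$ is bounded in $n$. These values do not depend on $m$.

\emph{Step 3: $\mathsf M$ reverses $\xi$.} Since $\mathsf G\xi=\phi$, we have $\mathsf M\xi=\phi+\psi$, where
\[
\psi_\nu:=\sum_{\nu'}\mathsf G_{\nu\nu'}\mathsf G_{\nu'\nu}\xi_{\nu'}/\mathsf G_{\nu\nu}.
\]
Let $\bar\xi_\ell:=\xi_\ell+r\sum_{j=1}^n2^j\xi_{\ell,j}$. By \eqref{eq-green}, the hub rows of $\mathsf G\xi=\phi$ read $g\bar\xi=f$, so $\bar\xi$ does not depend on $n$ or $m$. Moreover, $\sum_{j=1}^n\xi_{\ell,j}=-nf_\ell/4+O(1)$. For a hub $k$, \eqref{eq-green} now gives
\[
g_{kk}\psi_k=\sum_{\ell=1}^4g_{k\ell}g_{\ell k}\bar\xi_\ell-r\sum_{\ell=1}^4C_{k\ell}\sum_{j=1}^n\xi_{\ell,j}=\frac{rn}{4}(Cf)_k+O(1),
\]
independently of $m$. For large $n$, $(\mathsf M\xi)_k$ thus has the sign of $(Cf)_k$, while $\xi_k$ has the sign of $f_k$. These signs are opposite. Fix such an $n$.

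The expected absorption times $\sum_{\nu'}\mathsf G_{\nu\nu'}$ do not depend on $m$. Let $\bar T$ be their maximum. Let $\nu$ belong to a layer. Since every jump to that layer selects $\nu$ with probability $1/m$, we have $0\le\mathsf G_{\nu'\nu}-\delta_{\nu'\nu}\le\bar T/m$ for all $\nu'$. Hence $\psi_\nu=\xi_\nu+O(1/m)$. By \eqref{eq-xi},
\[
(\mathsf M\xi)_\nu=-2\xi_\nu+\psi_\nu=-\xi_\nu+O(1/m),
\]
with $\xi_\nu\ne0$. Fix $m$ large enough that $\mathsf M$ reverses $\xi$.

\emph{Step 4: the epidemic.} We use \eqref{eq-family} with $K=4nm+6$. The $4nm+4$ states of the chain are the \emph{core} regions, on which we set
\[
P^0:=I-\varepsilon(A+\varepsilon I),\qquad h:=(A+\varepsilon I)\one.
\]
The two other regions, $\alpha$ and $\omega$, have $h_\alpha=h_\omega=0$. The only nonzero entries of $P^0$ that involve them are
\[
P^0_{\alpha\alpha}=P^0_{\omega\omega}=3/4,\qquad P^0_{\alpha1}=P^0_{\omega\alpha}=\varepsilon.
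\]
They do not affect the core. For small $\varepsilon>0$, we have $P^0\ge0$, $P^0\one<\one$, $P^0_{kk}\ge3/4$ and $y^0>0$, and (a) holds.

On the core, as $\varepsilon\to0$, we have $\varepsilon G^0=(A+\varepsilon I)^{-1}\to\mathsf G$ and $\varepsilon y^0=\one-\varepsilon h\to\one$. Therefore $\varepsilon M^0\to\mathsf M$ by \eqref{eq-M0}, and $\varepsilon^2\sum_\ell G^0_{1\ell}y^0_\ell\xi_\ell\to\phi_1=55$. Fix $\varepsilon$ small, and then $\sigma$ small. Property (b) follows from \eqref{eq-explicit} and $P^0_{kk}\ge3/4$. On the core and at $u=0$, the matrix $M$ reverses $\xi$, and $\sum_\ell G_{1\ell}y_\ell\xi_\ell>0$.

Define $u^\pm$ on the core as in Lemma~\ref{lem-two}, with $t$ small and $t\|\xi\|_\infty<1/2$. By Lemma~\ref{lem-basic}(a), we may also assume that $z_1(\infty,u^+)<z_1(\infty,u^-)$.

\emph{Step 5: the cost ratio.} Complete the two profiles by
\[
u_\alpha^+:=1-\zeta_0,\qquad u_\alpha^-:=1-\zeta,\qquad u_\omega^\pm:=0,
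\]
where $0<\zeta<\zeta_0<1/2$, and let $\bar U:=1-\zeta$. At $T=\infty$ and as $v_\alpha\to0$,
\[
\mu_\alpha=G_{\alpha\alpha}y_\alpha/v_\alpha\longrightarrow\varepsilon(i_1^0+z_1).
\]
So we can fix $\zeta_0$ such that $\mu_\alpha(\infty,u^-)>\mu_\alpha(\infty,u^+)$ for every $\zeta<\zeta_0$. As $\zeta\to0$, we have $z_\omega(\infty,u^-)\le4\varepsilon z_\alpha(\infty,u^-)\to0$, whereas $z_\omega(\infty,u^+)>0$ is constant. Fix $\zeta$ such that $z_\omega(\infty,u^+)>\Lambda z_\omega(\infty,u^-)$.

For long horizons these strict inequalities persist, and every $z_k$ is strictly convex in $u_k$ by Proposition~\ref{prop-exist}. Give the core the weights of Lemma~\ref{lem-two}. Give Region $\alpha$ the weights $(\mu_\alpha(T,u^+),0,1)$. Then $\partial J_\alpha/\partial u_\alpha$ vanishes at $u^+$, and it is negative at $u^-$, where $u_\alpha=\bar U$. Give Region $\omega$ the weights $(c\max_\pm\mu_\omega(T,u^\pm),0,c)$ with $c>0$, so that $0$ is its best response at both profiles.

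Thus $u^+$ and $u^-$ are equilibria. Their social costs equal $c\,z_\omega(T,u^\pm)$ plus terms that do not depend on $c$. Taking $c$ large proves (c).

\section{Proof of Theorem \ref{thm-share}}\label{app-share}

Let $\kappa:=(1-\lambda)/\lambda>4/3$. Choose an even $K\ge6$ such that $\kappa(1+2^{1-3/K})>4$. Indices are taken modulo $K$. Let $\Sigma_{kk}=1$ and $\Sigma_{k,k\pm1}=\kappa/2$, the other entries being zero. In \eqref{eq-family}, take $h=e_1$ and
\[
P^0:=\diag(d)\Sigma,\qquad d_1=\cdots=d_{K-1}=\varepsilon,\qquad d_K=\varepsilon^K.
\]
The contacts are reciprocal with $N_k=1/d_k$, all domestic shares equal $\lambda$, and $R<1$ for small $\varepsilon$. Formula \eqref{eq-M0} can be written as
\begin{equation}\label{eq-ring}
\frac{y_k^0M^0_{k\ell}}{d_ky_\ell^0}=\frac{(G^0-I)_{k\ell}}{d_k}(1+\theta_{k\ell}),\qquad \theta_{k\ell}:=\frac{G^0_{\ell k}y^0_k}{G^0_{kk}y^0_\ell}.
\end{equation}
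Here $\theta_{kk}=1$. Since $(I-P^0)y^0=P^0h\ge0$, \eqref{eq-max} gives $0\le\theta_{k\ell}\le1$.

Let $\varepsilon\to0$. Then $\diag(d)^{-1}(G^0-I)=\Sigma G^0\to\Sigma$. The quantity $y_k^0=\sum_{j\ge1}[(P^0)^j]_{k1}$ is a sum over walks from $k$ to $1$, and walks through $K$ contribute $O(\varepsilon^K)$. Hence
\[
y_k^0=(\varepsilon\kappa/2)^{k-1}+O(\varepsilon^k)\qquad(2\le k\le K-1).
\]
It follows that $\theta_{k,k+1}\to1$ for $2\le k\le K-2$. Along a sequence $\varepsilon\to0$ on which all $\theta_{k\ell}$ converge, the matrix \eqref{eq-ring} tends to $2I+(\kappa/2)\Theta$. The only nonzero entries of $\Theta$ are $\Theta_{k,k\pm1}\in[1,2]$, and $\Theta_{k,k+1}=2$ for at least $K-3$ values of $k$.

Let $w>0$ be a Perron vector of $\Theta$, with eigenvalue $\varrho$. Averaging the eigenvalue equations and using the inequality of arithmetic and geometric means, we get
\[
\varrho=\frac1K\sum_k\Theta_{k,k+1}\frac{w_{k+1}}{w_k}+\frac1K\sum_k\Theta_{k,k-1}\frac{w_{k-1}}{w_k}\ge2^{1-3/K}+1.
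\]
Since $K$ is even, $((-1)^kw_k)_k$ is an eigenvector of $2I+(\kappa/2)\Theta$ with eigenvalue $2-\kappa\varrho/2<0$. So we can fix $\varepsilon>0$ such that $M^0$ reverses the vector $\xi_k:=(-1)^kw_k/y_k^0$. Moreover, $M^0_{kk}=2(G^0_{kk}-1)>0$.

For every sufficiently small $\sigma$, the matrix $M$ at $u=0$ therefore reverses $\xi$ and has a positive diagonal. Its diagonal stays positive on $[0,\bar U]^K$ for some $\bar U>0$. By Lemma~\ref{lem-basic}, each $z_k$ is strictly convex in $u_k$ on this set for long horizons. Lemma~\ref{lem-two} then provides two equilibria.

\end{document}
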